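\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newproof{proof}{Proof}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mre}{\mathrm{e}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\pow}{\mathrm{pow}}
\newcommand{\Jc}{J_{\mathrm{c}}}
\newcommand{\Jtv}{J_{\mathrm{tv}}}

\begin{document}

\begin{frontmatter}

\title{On the price of time-varying input errors\\ in monotone bilinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study positive systems with $n$ states in which constant inputs, such as drug doses, act on the diagonal of the dynamics, and the input errors lie in an $\ell_p$ ball. We ask by what factor the ball must be enlarged so that a bound on the induced power norm for constant errors guarantees the same bound for time-varying errors in the original ball. We determine the worst-case factor up to universal constants. If all inputs are inhibitory and $1\le p<\infty$, it is $n^{2/(2p+1)}$, and it drops to $n^{(2p-1)/(2p^2)}$ when each input acts on a single state. For Euclidean balls these factors are $n^{2/5}$ and $n^{3/8}$. If the inputs may act with both signs, the factor is $n$. When every state has its own input of unit efficacy, the order $n^{3/8}$ also guarantees exponential decay under errors that are bounded only in power. All of these orders are attained by a wave of errors that travels around a directed cycle.
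\end{abstract}

\end{frontmatter}

\section{Introduction}

In models of combination drug therapy, the populations of viral mutants obey a positive linear system and the drugs modify the diagonal of its dynamics~\cite{hernandez}. The state is then a convex function of the doses~\cite{colaneri,ranber}. Dhingra, Colombino, Jovanovi\'c, Rantzer, and Smith~\cite{source} used this convexity to show that a constant dose minimizes the induced power norm. They also allowed each delivered dose to deviate from the prescribed one within its own interval. For inhibitory drugs, a single constant error is then the worst, namely the one in which every drug falls short by as much as possible.

Suppose instead that the errors share a budget, such as a bound on their sum or on their Euclidean norm. No error dominates all others, and the shortfall can move from one drug to another during treatment. We ask how much more harm such a moving error can do than a constant one.

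Much of the robustness theory of positive systems identifies situations in which static perturbations are the worst ones; see~\cite{sonhin,colsmi}. In general, however, a convex set of Hurwitz Metzler matrices can be unstable under switching~\cite{gurvits,fainshil}. For arbitrary sets of nonnegative $n\times n$ matrices in discrete time, the joint spectral radius exceeds the largest spectral radius in the convex hull by a factor of at most $n$~\cite{blones}. A shared budget for diagonal uncertainty also appears in $\nu$-analysis~\cite{kjedoy,kjeteg}, but there each channel is charged for its gain over all time, so the budget cannot move. For our problem, with $n$ mutants, $m$ inhibitory drugs, and an $\ell_p$ budget, the comparison argument of~\cite{source} shows that it suffices to enlarge the budget by $\min\{m,n\}^{1/p}$ (Remark~\ref{rem.box}). We know of no better general bound in the literature.

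We find the correct dependence on $n$. Up to universal constants, the required enlargement is as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $1\le p<\infty$ & $p=1$ & $p=2$\\
\midrule
inhibitory drugs, one mutant per drug & $n^{(2p-1)/(2p^2)}$ & $n^{1/2}$ & $n^{3/8}$\\
arbitrary inhibitory drugs & $n^{2/(2p+1)}$ & $n^{2/3}$ & $n^{2/5}$\\
drugs acting with both signs & $n$ & $n$ & $n$\\
\bottomrule
\end{tabular}
\end{center}
Theorem~\ref{thm.main} also gives the transition between the first two rows. The upper bounds hold for all mutation graphs, all rates, and any number of drugs. They lose nothing in the performance level and are certified by a diagonal storage function. Since~\cite{source} measures doses and disturbances by their power, we also consider errors that are bounded only in power. If each mutant has its own drug of unit efficacy, the order $n^{3/8}$ still suffices for exponential decay.

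Section~\ref{sec.prel} states the problem. Section~\ref{sec.main} gives the results for errors that are bounded at each instant, and Section~\ref{sec.power} treats errors of bounded power. The lower bounds are proved in Section~\ref{sec.ex}, using the mutation cycle from the example in~\cite{source}. Section~\ref{sec.conc} lists what remains open.

\section{Preliminaries and problem formulation}
\label{sec.prel}

\subsection{Preliminaries}

Inequalities between vectors or matrices are entrywise, except for the semidefinite order $\prec$. We write $f\circ g$ for the entrywise product, $f^2=f\circ f$, $\one$ for the vector of ones, and $e_j$ for the $j$th unit vector. The exponent conjugate to $p$ is $q$. The spectral abscissa, the spectral radius, and the largest singular value are $\alpha$, $\rho$, and $\bar\sigma$. The power of a locally square integrable signal is defined by
\[
\norm{v}_\pow^2 \;=\; \limsup_{T\to\infty}\frac1T\int_0^T\norm{v(t)}_2^2\,\mathrm dt .
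\]

A matrix is Metzler if its off-diagonal entries are nonnegative. We use the following facts about a Metzler matrix $X$; for the first two, see~\cite{berple}.
\begin{enumerate}
\item[(M1)] $X$ is Hurwitz if and only if $X\zeta<0$ for some $\zeta>0$. Hence the Hurwitz property passes to principal submatrices and to smaller Metzler matrices, and it is preserved by multiplication by positive diagonal matrices on either side.
\item[(M2)] If $X$ is Hurwitz, then $G=-X^{-1}\ge0$. For $Y\ge0$, the matrix $X+Y$ is Hurwitz if and only if $\rho(GY)<1$. In particular, for $b\ge0$, $X+b\,e_je_j^T$ is Hurwitz if and only if $b\,G_{jj}<1$.
\item[(M3)] If $X\one<0$, then $G_{ij}\le G_{jj}$ for all $i,j$. Indeed, if $v=Ge_j$ has a largest entry at $i$, then $(Xv)_i\le v_i(X\one)_i<0$, which forces $i=j$.
\item[(M4)] The function $w\mapsto\alpha(X+\diag(w))$ is convex~\cite{cohen}. If $X$ is irreducible, it is smooth and its gradient is $\xi\circ\eta/\eta^T\xi$, where $\xi,\eta>0$ are the right and left Perron vectors of $X+\diag(w)$.
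\end{enumerate}

A positive diagonal matrix $P$ is a \emph{certificate} for $X$ if $PX+X^TP\prec0$. If $X$ is Metzler and $P=\diag(\mre^{2\phi_j})$, this is equivalent to $\lambda(X,\phi)<0$, where
\begin{equation}\label{eq.lambda}
\lambda(X,\phi)\;=\;\max_{g\ge0,\ \norm g_2=1}\ \sum_{i,j}X_{ij}\,\mre^{\phi_i-\phi_j}g_ig_j .
\end{equation}
This function is convex in $\phi$, nondecreasing in $X$, and satisfies $\lambda(X^T,-\phi)=\lambda(X,\phi)$.

\subsection{Problem formulation}

We consider the system of~\cite{source} with a constant dose $u\in\R^m$ and a measurable input error $\delta(t)\in\R^m$,
\begin{equation}\label{eq.sys}
\dot x\;=\;\big(A+D(u-\delta(t))\big)x+Bd,
\qquad
z\;=\;\begin{bmatrix}Q^{1/2}x\\ R^{1/2}u\end{bmatrix},
\qquad
D(u)=-\diag(Eu).
\end{equation}
The entry $E_{ji}$ is the efficacy of drug $i$ against mutant $j$. We write $A_u=A+D(u)$.

\begin{assumption}\label{ass.pos}
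The matrix $A\in\R^{n\times n}$ is Metzler, $B\ge0$, $Q\ge0$, $Q\succeq0$, and $R\succ0$.
\end{assumption}

\begin{assumption}\label{ass.inh}
The drugs are inhibitory, i.e., $E\ge0$, and each column of $E$ has at most $s$ nonzero entries.
\end{assumption}

Assumption~\ref{ass.pos} holds throughout. For $s=n$, Assumption~\ref{ass.inh} is the sign condition in the robustness theorem of~\cite{source}.

Let $J(u;\delta)$ be the supremum of $\norm z_\pow^2$ over $\norm d_\pow\le1$, with $x(0)=0$. We set $J(u;\delta)=\infty$ if the unforced system is not exponentially stable. The worst-case costs for constant and for time-varying errors are
\[
\Jc(u,\beta)=\sup_{\delta\in\R^m,\ \norm\delta_p\le\beta}J(u;\delta),
\qquad
\Jtv(u,\beta)=\sup_{\norm{\delta(t)}_p\le\beta\ \text{for all }t}J(u;\delta).
\]
Both are nondecreasing in $\beta$, and $\Jc\le\Jtv$. We seek an inequality in the other direction.

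\begin{problem}\label{prob}
Find the infimum $\kappa_p(n,s)$ of the numbers $\kappa$ such that
\begin{equation}\label{eq.goal}
\Jtv(u,\beta)\;\le\;\Jc(u,\kappa\beta)
\end{equation}
for all $u$, all $\beta>0$, and all systems with $n$ states and any number of drugs that satisfy Assumptions~\ref{ass.pos} and~\ref{ass.inh}. Find also the corresponding number $\kappa_p^\pm(n)$ when Assumption~\ref{ass.inh} is dropped.
\end{problem}

\begin{remark}\label{rem.box}
Let $E\ge0$. Every admissible $E\delta(t)$ is at most $E\bar\delta$, where $\bar\delta$ is either $\beta\one$ or the entrywise maximum of $n$ nonnegative vectors of the ball that maximize the individual entries of $E\delta$. The comparison principle for positive systems therefore gives~\eqref{eq.goal} with $\kappa=\min\{m,n\}^{1/p}$. For $p=\infty$ this is the lossless case of~\cite{source}. By the same principle, an additional uncertainty $|\Delta_A(t)|\le\tilde A$ in the matrix $A$ is covered by replacing $A$ with $A+\tilde A$.
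\end{remark}

\section{The price of time variation}
\label{sec.main}

For $1\le p<\infty$ and $1\le s\le n$, let $\ell=\ell(n,s)\in[1,n]$ be the solution of
\begin{equation}\label{eq.ell}
\ell^{2p}\min\{s,\ell\}\;=\;n,
\end{equation}
that is, $\ell=\max\{n^{1/(2p+1)},(n/s)^{1/(2p)}\}$. We will show that $\kappa_p(n,s)$ has the order of
\begin{equation}\label{eq.K}
K_p(n,s)\;=\;\Big(\frac n\ell\Big)^{1/p}\;=\;\min\Big\{n^{\frac2{2p+1}},\ n^{\frac{2p-1}{2p^2}}s^{\frac1{2p^2}}\Big\}.
\end{equation}
We first treat stability for a Metzler matrix of arbitrary size $N$, and then obtain performance by taking $N=2n$.

\subsection{A common diagonal certificate}

The certificate is built from the Perron vectors at one point of the stability boundary. Prescribing the product of the Perron vectors through convex duality goes back to~\cite{donvar,frikar}. The following lemma adapts the choice of that product to the uncertainty set.

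\begin{lemma}\label{lem.scale}
Let $X\in\R^{N\times N}$ be irreducible and Metzler, let $E\ge0$, and let $X+\diag(E\delta)$ be Hurwitz whenever $\norm\delta_p\le1$. Then there are $\xi,\eta>0$ and $\delta^\star\ge0$ with $\norm{\delta^\star}_p=1$ such that $\pi=\xi\circ\eta$ and $H=\diag(\eta)X\diag(\xi)$ satisfy
\begin{equation}\label{eq.scale}
H\one=H^T\one=-\omega,\qquad
\omega=\one+\tfrac12\,\pi\circ E\delta^\star,\qquad
\pi^TE\delta^\star=\norm{E^T\pi}_q\le2N .
\end{equation}
\end{lemma}

\begin{proof}
By (M4), the set $\mathcal C=\{w:\alpha(X+\diag(w))\le0\}$ is closed and convex. Its elements satisfy $w_j\le-X_{jj}$, so its support function $\Lambda(\pi)=\sup_{w\in\mathcal C}\pi^Tw$ is finite and continuous for $\pi>0$. The set contains $\mu\one$, where $\mu=-\alpha(X)>0$, and it contains $E\delta$ for $\norm\delta_p\le1$. Hence $\Lambda(\pi)\ge\mu\one^T\pi$ and $\Lambda(\pi)\ge\norm{E^T\pi}_q$, and
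\[
\Psi(\pi)\;:=\;\Lambda(\pi)-\tfrac12\norm{E^T\pi}_q-\sum_j\log\pi_j\;\ge\;\sum_j\big(\tfrac\mu2\pi_j-\log\pi_j\big).
\]
Thus $\Psi$ attains its minimum at some $\pi>0$. Choose $\delta^\star\ge0$ of unit norm with $\pi^TE\delta^\star=\norm{E^T\pi}_q$. The convex function $y\mapsto\Lambda(y)-\frac12y^TE\delta^\star-\sum_j\log y_j$ majorizes $\Psi$ and agrees with it at $\pi$, so it is also minimized at $\pi$. Therefore the vector $w$ with entries $w_j=1/\pi_j+\frac12(E\delta^\star)_j$ is a subgradient of $\Lambda$ at $\pi$. Equivalently, $w\in\mathcal C$ and $\pi^Tw=\Lambda(\pi)$.

It follows that $\alpha(X+\diag(w))=0$ and that $\pi$ is normal to $\mathcal C$ at $w$. By (M4), the Perron vectors of $X+\diag(w)$ can be normalized so that $\xi\circ\eta=\pi$. The eigenvector equations give $H\one=H^T\one=-\pi\circ w=-\omega$. Finally,
\[
\norm{E^T\pi}_q\;\le\;\Lambda(\pi)\;=\;\pi^Tw\;=\;N+\tfrac12\norm{E^T\pi}_q ,
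\]
which gives the last inequality in~\eqref{eq.scale}. \qed
\end{proof}

Since the row and column sums of $H$ agree, its quadratic form is
\begin{equation}\label{eq.F}
F(f)\;:=\;-f^THf\;=\;\frac12\sum_{i\ne j}H_{ij}(f_i-f_j)^2+\sum_j\omega_jf_j^2 .
\end{equation}
With $P=\diag(\eta_j/\xi_j)$ and $x=\xi\circ f$, we have for every $v\in\R^N$
\begin{equation}\label{eq.cert}
x^TP\big(X+\diag(v)\big)x\;=\;v^T(\pi\circ f^2)-F(f).
\end{equation}
Two properties are visible in~\eqref{eq.F}. First, $F(|f|)\le F(f)$. Second, if $g^1,\dots,g^k$ are obtained by applying nonnegative nondecreasing functions to the entries of one vector, then all cross terms are nonnegative, and
\begin{equation}\label{eq.super}
F(g^1+\dots+g^k)\;\ge\;F(g^1)+\dots+F(g^k).
\end{equation}
The next lemma bounds vectors of small support in terms of $F$.

\begin{lemma}\label{lem.local}
Let $H$ be as above, let $b\ge0$, and let $H+b\,e_je_j^T$ be Hurwitz. If $g\ge0$ has at most $k$ nonzero entries, then $b\,g_j^2\le kF(g)$.
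\end{lemma}

\begin{proof}
Let $U$ be a set of indices containing $j$, with indicator vector $\one_U$ and principal submatrix $H_U$. Put $v=-H_U^{-1}e_j$. By (M1)--(M3), $b\,v_j<1$ and $0\le v_i\le v_j$. The vector $c=-H_U^T\one$ is positive and its entries sum to $F(\one_U)$. Hence $1=c^Tv\le v_jF(\one_U)$, and so $b\le F(\one_U)$.

Now write $g=\sum_ra_r\one_{U_r}$ with $a_r>0$, where the $U_r$ are the at most $k$ distinct nonempty superlevel sets of $g$ at positive levels. The Cauchy--Schwarz inequality and~\eqref{eq.super} give
\[
b\,g_j^2\;\le\;k\sum_{r:\,j\in U_r}b\,a_r^2\;\le\;k\sum_ra_r^2F(\one_{U_r})\;\le\;kF(g). \qquad\qed
\]
\end{proof}

We now cut an arbitrary vector at a suitable level. This truncation is the usual route to Nash inequalities for Markov chains; see~\cite{diasal,goel}. Lemma~\ref{lem.scale} controls the part below the level, and Lemma~\ref{lem.local} controls the part above it.

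\begin{proposition}\label{prop.inh}
Let $1\le p<\infty$, let $X\in\R^{N\times N}$ be Metzler, and let $E\ge0$ have at most $s$ nonzero entries per column. If $X+\diag(E\delta)$ is Hurwitz whenever $\norm\delta_p\le1$, then the matrices $X+\diag(E\delta)$ with $\norm\delta_p\le1/(3K_p(N,s))$ have a common certificate.
\end{proposition}

\begin{proof}
By compactness, the hypothesis persists for $X+\varepsilon\one\one^T$ with small $\varepsilon>0$. Since~\eqref{eq.lambda} is monotone in $X$, we may assume that $X$ is irreducible and apply Lemma~\ref{lem.scale}. Write $\ell=\ell(N,s)$, $K=K_p(N,s)$, and
\[
\Theta(f)\;=\;\norm{E^T(\pi\circ f^2)}_q\;=\;\max_{\delta\ge0,\ \norm\delta_p\le1}\ \sum_j\pi_j(E\delta)_jf_j^2 .
\]
By~\eqref{eq.cert} and H\"older's inequality, it suffices to prove $\Theta(f)<3KF(f)$ for all nonzero $f\ge0$. We may assume $E\ne0$.

Let $k=\lceil\ell\rceil-1$ and let $\tau$ be the $(k+1)$th largest entry of $f$. Write $f=h+g$ with $h_j=\min\{f_j,\tau\}$. Then $g$ has at most $k<\ell$ nonzero entries, and $F(h)+F(g)\le F(f)$ by~\eqref{eq.super}.

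\emph{The lower part.} Let $y=E^T\pi$ and $\hat y=E^T(\pi\circ h^2)$, so that $0\le\hat y\le\tau^2y$. At least $\ell$ entries of $h$ equal $\tau$, and $\omega\ge\one$, so $\ell\tau^2\le F(h)$. Together with~\eqref{eq.scale}, this gives
\begin{equation}\label{eq.two}
\tau^2\norm y_q\le\frac{2N}\ell F(h),
\qquad
\hat y^T\delta^\star=\sum_j\pi_j(E\delta^\star)_jh_j^2\le2F(h).
\end{equation}
For $p=1$, the first inequality already gives $\Theta(h)\le2KF(h)$. For $p>1$, the equality case of H\"older's inequality gives $\delta_i^\star=(y_i/\norm y_q)^{q-1}$. Thus
\[
\norm{\hat y}_q^q\;\le\;\sum_i(\tau^2y_i)^{q-1}\hat y_i\;=\;\big(\tau^2\norm y_q\big)^{q-1}\,\hat y^T\delta^\star\;\le\;\Big(\frac N\ell\Big)^{q-1}\big(2F(h)\big)^q,
\]
and again $\Theta(h)\le2KF(h)$.

\emph{The upper part.} Let $b_j$ be the $q$-norm of the $j$th row of $E$. There is $\delta\ge0$ of unit norm with $(E\delta)_j=b_j$, and then $b_je_je_j^T\le\diag(E\delta)$. By (M1), $H+\pi_jb_je_je_j^T$ is Hurwitz, so Lemma~\ref{lem.local} gives $b_j\pi_jg_j^2\le kF(g)$ for every $j$. Each entry of $E^T(\pi\circ g^2)$ is a sum of at most $\min\{s,k\}$ nonzero terms. Applying H\"older's inequality to each of these sums yields
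\[
\Theta(g)\;\le\;\min\{s,k\}^{1/p}\,\norm{b\circ\pi\circ g^2}_q\;\le\;K'F(g),
\qquad
K'=\min\{s,k\}^{1/p}k^{2-1/p}.
\]
By~\eqref{eq.ell}, $K'<\min\{s,\ell\}^{1/p}\ell^{2-1/p}=K$.

The function $\sqrt\Theta$ is a maximum of seminorms, so it satisfies the triangle inequality. Hence
\[
\Theta(f)\le\Big(\sqrt{2KF(h)}+\sqrt{K'F(g)}\Big)^2\le(2K+K')\big(F(h)+F(g)\big)<3KF(f). \qquad\qed
\]
\end{proof}

\subsection{Main result}

A single positive system has a diagonal storage function for every strict bound on its $\mathcal H_\infty$ norm~\cite{tanlan}. To obtain one storage function for a whole family, we use the Metzler matrices
\[
\mathcal H(\delta)\;=\;\begin{bmatrix}A_\delta&\gamma^{-2}BB^T\\ Q&A_\delta^T\end{bmatrix}
\;=\;\mathcal H(0)+\diag\left(\begin{bmatrix}E\\E\end{bmatrix}\delta\right),
\qquad A_\delta=A_u+\diag(E\delta).
\]

\begin{lemma}\label{lem.lift}
Let Assumption~\ref{ass.pos} hold, let $E$ be any real matrix, and let $\gamma>0$.
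\begin{enumerate}
\item[(a)] If $\Jc(u,\beta)<\gamma^2+u^TRu$, then $\mathcal H(\delta)$ is Hurwitz whenever $\norm\delta_p\le\beta$.
\item[(b)] If the matrices $\mathcal H(\delta)$ with $\norm\delta_p\le\beta$ have a common certificate, then $\Jtv(u,\beta)\le\gamma^2+u^TRu$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The matrix $A_\delta$ is Hurwitz. With $G=-A_\delta^{-1}$, constant disturbances show that $\bar\sigma(Q^{1/2}GB)<\gamma$. Apply (M2) to the block diagonal and off-diagonal parts of $\mathcal H(\delta)$. The relevant spectral radius is
\[
\rho\left(\begin{bmatrix}0&\gamma^{-2}GBB^T\\ G^TQ&0\end{bmatrix}\right)\;=\;\gamma^{-1}\bar\sigma(Q^{1/2}GB)\;<\;1 .
\]

(b) Let $\lambda(\mathcal H(\delta),(\phi^1,\phi^2))<0$ on the ball. Exchanging the two blocks of coordinates turns $\mathcal H(\delta)$ into its transpose, so the same inequality holds for $(-\phi^2,-\phi^1)$. By convexity it holds for the midpoint, which has the form $(\psi,-\psi)$. Thus there is a common certificate of the form $\diag(P,P^{-1})$. Evaluating its Lyapunov inequality at the vectors $(x,Px)$ gives
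\[
PA_\delta+A_\delta^TP+\gamma^{-2}PBB^TP+Q\;\prec\;0,\qquad\norm\delta_p\le\beta .
\]
By compactness and completion of squares, there is $\varepsilon>0$ such that
\[
\frac{\mathrm d}{\mathrm dt}\,x^TPx\;\le\;-\varepsilon\norm x_2^2-x^TQx+\gamma^2\norm d_2^2
\]
along~\eqref{eq.sys} for every admissible $\delta(\cdot)$. This proves exponential stability, and integration gives $\norm{Q^{1/2}x}_\pow\le\gamma\norm d_\pow$. \qed
\end{proof}

\begin{theorem}\label{thm.main}
For $1\le p<\infty$, $n\ge2$, and $1\le s\le n$,
\[
\tfrac1{88}\,K_p(n,s)\;\le\;\kappa_p(n,s)\;\le\;6\,K_p(n,s).
\]
More precisely, with $K=K_p(n,s)$, every system satisfying Assumptions~\ref{ass.pos} and~\ref{ass.inh} obeys $\Jtv(u,\beta)\le\Jc(u,6K\beta)$. There is such a system and a $\beta>0$ for which $\Jtv(0,\beta)=\infty$ and $\Jc(0,K\beta/88)<\infty$.
\end{theorem}

\begin{proof}
Suppose that $\Jc(u,6K\beta)$ is finite, and take any $\gamma>0$ with $\Jc(u,6K\beta)<\gamma^2+u^TRu$. By Lemma~\ref{lem.lift}(a), $\mathcal H(\delta)$ is Hurwitz for $\norm\delta_p\le6K\beta$. Apply Proposition~\ref{prop.inh}, after rescaling $\delta$, with dimension $2n$ and at most $2s$ nonzero entries per column. Since $\ell(2n,2s)\ge\ell(n,s)$, we have $K_p(2n,2s)\le2K$, so there is a common certificate for $\norm\delta_p\le\beta$. Lemma~\ref{lem.lift}(b) gives $\Jtv(u,\beta)\le\gamma^2+u^TRu$, and we take the infimum over $\gamma$. The example is constructed in Section~\ref{sec.exinh}. \qed
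\end{proof}

\subsection{Efficacies of both signs}

If a drug can favor some mutants while suppressing others, the effects of a constant error can cancel along the mutation graph. The price is then linear in $n$, even for the independent intervals ($p=\infty$) of~\cite{source}.

\begin{theorem}\label{thm.sign}
For $1\le p\le\infty$, every system satisfying Assumption~\ref{ass.pos} obeys $\Jtv(u,\beta)\le\Jc(u,(4n+1)\beta)$. For $n\ge19$,
\[
n/302\;\le\;\kappa_p^\pm(n)\;\le\;4n+1,
\]
and the lower bound holds already for systems with two drugs.
\end{theorem}

\begin{proof}
The lower bound is proved in Section~\ref{sec.exsign}. By Lemma~\ref{lem.lift}, the upper bound follows once we prove Proposition~\ref{prop.inh} for arbitrary real $E$ and $1\le p\le\infty$, with $2N+1$ in place of $3K_p(N,s)$.

As before, we may assume that $X$ is irreducible. Apply Lemma~\ref{lem.scale} with the zero matrix in place of $E$, so that $\omega=\one$. Let $b=\pi\circ E\delta$ with $\norm\delta_p\le1$. Both matrices $H\pm\diag(b)$ are Hurwitz. By~\eqref{eq.cert}, we must show that $b^Tf^2<(2N+1)F(f)$ for $f\ge0$ with $\norm f_2=1$.

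The off-diagonal part of $H$ is a circulation. Hence $H_{ij}=\sum_{C\ni(i,j)}c_C$ for $i\ne j$, where $C$ ranges over simple directed cycles and $c_C\ge0$. By (M1), there is $\zeta>0$ such that
\[
b_i\;<\;1+\sum_{j\ne i}H_{ij}(1-\zeta_j/\zeta_i)\qquad\text{for all }i .
\]
Multiply by $y_i>0$ and sum over $i$. The ratios $\zeta_j/\zeta_i$ have product one around each cycle, so the inequality of arithmetic and geometric means gives
\begin{equation}\label{eq.amgm}
b^Ty\;<\;\one^Ty+\sum_Cc_C\,\Gamma_C(y),
\qquad
\Gamma_C(y)=\sum_{i\in C}y_i-|C|\Big(\prod_{i\in C}y_i\Big)^{1/|C|}.
\end{equation}
The same inequality for $-b$ and $y=\one$ gives $-b^T\one<N$.

Now take $y=\one+f^2$. For a fixed cycle $C$, let $a=\min_Cy_i\ge1$ and $o=\max_Cf_i-\min_Cf_i$. The bounds $\mre^t\ge1+t$ and $\log(1+t)\ge t-t^2/2$ for $t\ge0$ give
\[
|C|\Big(\prod_{i\in C}y_i\Big)^{1/|C|}\;\ge\;\sum_{i\in C}a\Big(1+\log\frac{y_i}a\Big)\;\ge\;\sum_{i\in C}\Big(y_i-\frac{(y_i-a)^2}{2a}\Big).
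\]
Moreover, $0\le y_i-a\le2f_io$ for $i\in C$, and $2o\le\sum_{(i,j)\in C}|f_i-f_j|$. Therefore
\[
\Gamma_C(y)\;\le\;2o^2\;\le\;\frac N2\sum_{(i,j)\in C}(f_i-f_j)^2 .
\]
Substituting in~\eqref{eq.amgm}, we obtain
\[
b^Tf^2\;=\;b^Ty-b^T\one\;<\;2N+1+\frac N2\sum_{i\ne j}H_{ij}(f_i-f_j)^2\;\le\;(2N+1)F(f). \qquad\qed
\]
\end{proof}

\section{Errors of bounded power}
\label{sec.power}

An error of small power may be arbitrarily large for part of the time, so the results of Section~\ref{sec.main} do not apply to it. In this section each mutant has its own drug of unit efficacy. Theorem~\ref{thm.main} with $p=2$ and $s=1$ gives the order $n^{3/8}$, and we show that this order still guarantees decay.

\begin{theorem}\label{thm.power}
Let $A$ be Metzler, $E=I$, and $d=0$. Let $\mu,r>0$ be such that $A_u+\mu I$ and all the matrices $A_u+r\,e_je_j^T$ are Hurwitz. Then there is a constant $c$ such that, for every locally square integrable $\delta$, the solutions of~\eqref{eq.sys} satisfy
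\begin{equation}\label{eq.decay}
\norm{x(t)}_2\;\le\;c\,\exp\Big(-\frac{\mu t}2+\frac4{\sqrt{\mu r}}\int_0^t\norm{\delta(\theta)}_2^2\,\mathrm d\theta\Big)\norm{x(0)}_2 .
\end{equation}
They decay exponentially whenever $\norm\delta_\pow\le\frac13\mu^{3/4}r^{1/4}$. In particular, if the system is exponentially stable for all constant errors with $\norm\delta_2\le r$, then its solutions decay exponentially for all errors with
\[
\norm\delta_\pow\;\le\;\frac r{3\,n^{3/8}} .
\]
For every $n\ge2$, the last statement becomes false if its bound is replaced by $88\,r/n^{3/8}$.
\end{theorem}

The proof rests on a maximum principle for Gramians. In probabilistic terms, the next lemma bounds the expected time that two independent copies of a killed Markov chain spend in the same state. The chain need not be reversible.

\begin{lemma}\label{lem.gram}
Let $L$ be Metzler with $L\one<0$, and let $G=-L^{-1}$. Then, for every $i$,
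\[
\int_0^\infty\norm{e_i^T\mre^{Lt}}_2^2\,\mathrm dt\;\le\;\frac1{\sqrt2}\,\norm{e_i^TG}_2 .
\]
\end{lemma}

\begin{proof}
The left side is $W_{ii}$, where $W=\int_0^\infty\mre^{Lt}\mre^{L^Tt}\,\mathrm dt\ge0$ solves $LW+WL^T=-I$. The matrix $Z=LW$ satisfies $Z+Z^T=-I$ and $LZ+ZL^T=-L$. Thus $Z_{jj}=-\frac12$, and for $j\ne k$,
\[
-(L_{jj}+L_{kk})Z_{jk}\;=\;\tfrac12L_{jk}-\tfrac12L_{kj}+\sum_{l\ne j,k}\big(L_{jl}Z_{lk}+L_{kl}Z_{jl}\big).
\]
Suppose that the largest modulus of an entry of $Z$ exceeds $\frac12$. It is then attained at some $j\ne k$, and the last identity gives
\[
-(L_{jj}+L_{kk})\;\le\;\sum_{l\ne j}L_{jl}+\sum_{l\ne k}L_{kl},
\]
which contradicts $L\one<0$. So all entries of $Z$ lie in $[-\frac12,\frac12]$.

The matrix $\mre^{Lt}$ is nonnegative with row sums at most one. Hence the nonnegative function $\chi(t)=(\mre^{Lt}W)_{ii}$ satisfies $|\chi'(t)|=|(\mre^{Lt}Z)_{ii}|\le\frac12$. Multiplying the Lyapunov equation by $G$ and $G^T$ gives $GW+WG^T=GG^T$. Consequently,
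\[
W_{ii}^2\;=\;\int_0^{2W_{ii}}\big(W_{ii}-\tfrac t2\big)\,\mathrm dt\;\le\;\int_0^\infty\chi(t)\,\mathrm dt\;=\;(GW)_{ii}\;=\;\tfrac12(GG^T)_{ii}. \qquad\qed
\]
\end{proof}

\noindent\textsc{Proof of Theorem~\ref{thm.power}.}
Choose $\zeta>0$ with $(A_u+\mu I)\zeta<0$, and put $T=\diag(\zeta)$ and $L=T^{-1}(A_u+\frac\mu2I)T$. Then $L\one\le-\frac\mu2\one$, so $G=-L^{-1}$ has row sums at most $2/\mu$. The matrix $L+\frac r2e_je_j^T$ is similar to the average of $A_u+\mu I$ and $A_u+r\,e_je_j^T$, so it is Hurwitz by (M4). By (M2) and (M3), all entries of $G$ are at most $2/r$. Thus $\norm{e_i^TG}_2^2\le4/(\mu r)$, and the integral in Lemma~\ref{lem.gram} is at most $a=\sqrt{2/(\mu r)}$.

The rest follows the argument of Khas'minskii~\cite{khas}. The vector $y=\mre^{\mu t/2}T^{-1}x$ solves $\dot y=Ly+\delta\circ y$. On any interval $[t_0,t_1]$, variation of constants and the Cauchy--Schwarz inequality give
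\[
\max_{[t_0,t_1]}\norm y_\infty\;\le\;\norm{y(t_0)}_\infty+\Big(a\int_{t_0}^{t_1}\norm\delta_2^2\,\mathrm d\theta\Big)^{1/2}\max_{[t_0,t_1]}\norm y_\infty .
\]
If the expression in parentheses is at most $\frac14$, then $\norm y_\infty$ at most doubles on the interval. We can divide $[0,t]$ into at most $1+4a\int_0^t\norm\delta_2^2\,\mathrm d\theta$ such intervals. Since $4a\log2<4/\sqrt{\mu r}$, this proves~\eqref{eq.decay}.

If $\norm\delta_\pow\le\frac13\mu^{3/4}r^{1/4}$, the exponential rate in~\eqref{eq.decay} is at most $-\mu/2+4\mu/9<0$. If all constant errors with $\norm\delta_2\le r$ preserve stability, we may take $\mu=r/\sqrt n$, and then $\mu^{3/4}r^{1/4}=r/n^{3/8}$. The last assertion is proved in Section~\ref{sec.exinh}. \qed

\begin{remark}
For general $E\ge0$, no factor that depends only on $n$ covers errors of bounded power. Take $0<\varepsilon<\frac12$ and
\[
A_u=\begin{bmatrix}-\varepsilon&\varepsilon\\ \varepsilon&-1\end{bmatrix},\qquad E=e_2 .
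\]
All constant errors with $|\delta|\le\frac12$ preserve stability. The spectral abscissa is at least $1$ for $\delta=2$ and at least $-\varepsilon$ for $\delta=0$. Let $\delta=2$ during a fraction $2\varepsilon$ of a period $\theta$, and $\delta=0$ otherwise. Both matrices are irreducible, so for large $\theta$ the monodromy matrix has spectral radius at least a positive constant times $\mre^{\varepsilon\theta}$. This error is destabilizing, and its power is only $2\sqrt{2\varepsilon}$. The mechanism is the slow switching familiar from dispersal-induced growth~\cite{katriel}.
\end{remark}

\section{Drug therapy on a mutation cycle}
\label{sec.ex}

The example in~\cite{source} is a chain of mutations that an uncertain link closes into a cycle. We give that link unit weight and consider
\begin{equation}\label{eq.cycle}
\dot x_j\;=\;x_{j-1}-(1+\mu)x_j+v_j(t)x_j,\qquad j\in\mathbb Z/n\mathbb Z,\qquad \mu=\ell^{-2},
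\end{equation}
where $\ell\ge1$. This is the unforced system~\eqref{eq.sys} with $u=0$ and $v=E\delta$. We take $B=Q=I$. By (M2), a constant $v$ with $|v_j|\le\frac12$ preserves stability if and only if $\prod_j(1+\mu-v_j)>1$. Since $\log(1+\mu)>\mu/(1+\mu)$, a sufficient condition is
\begin{equation}\label{eq.frozen}
\sum_j\log\Big(1-\frac{v_j}{1+\mu}\Big)\;\ge\;-\frac{n\mu}{1+\mu}.
\end{equation}
If every constant error in a closed ball preserves stability, then $\Jc$ is finite for that ball, by continuity of the $\mathcal H_\infty$ norm.

\subsection{A traveling error}

A population in~\eqref{eq.cycle} moves around the cycle at unit speed. During its lifetime $1/\mu$, it spreads over only about $\ell$ mutants. An error that follows the population therefore needs to act on only about $\ell$ mutants at a time.

\begin{lemma}\label{lem.wave}
Let $v$ be bounded, and suppose that $v_j(t)\ge2\mu$ whenever the distance from $j-t$ to $n\mathbb Z$ is at most $\pi\ell$. Then~\eqref{eq.cycle} has a solution that grows at least as fast as $\mre^{\mu t/2}$.
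\end{lemma}

\begin{proof}
Let $\varphi(y)=\frac12(1+\cos(y/\ell))$ for $|y|\le\pi\ell$, and $\varphi(y)=0$ otherwise. Then $\varphi'$ is Lipschitz, $|\varphi'|\le\frac12$, and $\varphi''\ge-\mu\max\{\varphi-\frac12,0\}$ almost everywhere. Hence $\varphi''(y-\theta)\ge-\mu\varphi(y)$ for almost every $\theta\in[0,1]$, and Taylor's formula gives
\[
\varphi(y-1)-\varphi(y)+\varphi'(y)\;=\;\int_0^1(1-\theta)\,\varphi''(y-\theta)\,\mathrm d\theta\;\ge\;-\frac\mu2\,\varphi(y).
\]
The functions $\underline x_j(t)=\mre^{\mu t/2}\sum_{k\in\mathbb Z}\varphi(j+kn-t)$ therefore satisfy
\[
\dot{\underline x}_j\;\le\;\underline x_{j-1}+(\mu-1)\underline x_j\;\le\;\underline x_{j-1}-(1+\mu)\underline x_j+v_j\underline x_j ,
\]
where the second inequality holds because $v_j\ge2\mu$ whenever $\underline x_j>0$. By the comparison principle, the solution with $x(0)=\underline x(0)$ satisfies $\max_jx_j(t)\ge\varphi(\frac12)\,\mre^{\mu t/2}$. \qed
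\end{proof}

\subsection{Inhibitory drugs}
\label{sec.exinh}

We prove the lower bounds in Theorems~\ref{thm.main} and~\ref{thm.power}. Take $\ell=\ell(n,s)$, $K=K_p(n,s)$, and $\sigma=\min\{s,\ell\}$. Then $\mu=(\sigma/n)^{1/p}$ by~\eqref{eq.ell}. Divide the cycle into blocks of $b=\lfloor\sigma\rfloor\ge\sigma/2$ consecutive mutants, with at most one shorter block. Give each block one drug, with efficacy one on the block and zero elsewhere. Assumption~\ref{ass.inh} holds.

If $\delta$ is constant and $\norm\delta_p\le\frac12$, then $|v_j|\le\frac12$ and
\[
\norm v_1\;\le\;n^{1-1/p}\,b^{1/p}\,\norm\delta_p\;\le\;n\mu/2 .
\]
Since $\log(1-y)\ge-2|y|$ for $|y|\le\frac12$, condition~\eqref{eq.frozen} holds. Thus $\Jc(0,\frac12)<\infty$.

At time $t$, let $\delta_i(t)=2\mu$ if block $i$ meets the window in Lemma~\ref{lem.wave}, and $\delta_i(t)=0$ otherwise. This error is periodic and destabilizing. The window contains at most $2\pi\ell+1$ consecutive mutants, so it meets at most $(2\pi\ell+1)/b+3\le11\ell/b\le22\ell/\sigma$ blocks. Hence
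\[
\norm{\delta(t)}_p\;\le\;2\Big(\frac\sigma n\Big)^{1/p}\Big(\frac{22\,\ell}\sigma\Big)^{1/p}\;\le\;\frac{44}K .
\]
With $\beta=44/K$, we obtain $\Jtv(0,\beta)=\infty$ and $\Jc(0,K\beta/88)<\infty$, as claimed in Theorem~\ref{thm.main}.

For $p=2$ and $s=1$, this construction has $E=I$ and tolerates all constant errors of norm at most $r=\frac12$. The traveling error has power at most $44/n^{3/8}=88\,r/n^{3/8}$. This completes the proof of Theorem~\ref{thm.power}.

\begin{remark}
Optimizing the constant dose does not remove the gap. The same error destabilizes the example for every $u$ with $\norm u_\infty<\mu/2$. With $R=\varrho I$, we therefore have $\inf_u\Jtv(u,\beta)\ge\varrho\mu^2/4$, whereas $\inf_u\Jc(u,K\beta/88)$ stays bounded as $\varrho\to\infty$.
\end{remark}

\subsection{Two drugs acting with both signs}
\label{sec.exsign}

For the lower bound in Theorem~\ref{thm.sign}, let $n\ge19$ and $\ell=n/(6\pi)\ge1$. Let the $j$th row of $E$ be $(\cos\frac{2\pi j}n,\ \sin\frac{2\pi j}n)$.

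If $\delta$ is constant and $\norm\delta_2\le1/(2\ell)$, then $\sum_jv_j=0$ and $v_j^2\le\mu/4$. Since $\log(1-y)\ge-y-y^2$ for $|y|\le\frac12$, condition~\eqref{eq.frozen} holds. On the other hand, the error $\delta(t)=4\mu(\cos\frac{2\pi t}n,\ \sin\frac{2\pi t}n)$ gives
\[
v_j(t)\;=\;4\mu\cos\frac{2\pi(j-t)}n ,
\]
which is at least $2\mu$ when $j-t$ is within $n/6=\pi\ell$ of $n\mathbb Z$. By Lemma~\ref{lem.wave}, this error is destabilizing. On $\R^2$, every $p$-norm is within a factor $\sqrt2$ of the Euclidean norm. Hence
\[
\kappa_p^\pm(n)\;\ge\;\frac{1/(2\sqrt2\,\ell)}{4\sqrt2/\ell^2}\;=\;\frac n{96\pi}\;\ge\;\frac n{302}.
\]

\section{Concluding remarks}
\label{sec.conc}

For monotone bilinear systems with constant doses, we have determined up to universal constants how much an $\ell_p$ ball of constant input errors must be enlarged to account for time variation. For Euclidean balls, the factor is $n^{3/8}$ if each drug inhibits one mutant, $n^{2/5}$ for general inhibitory drugs, and $n$ without a sign condition. These are worst cases over all mutation graphs, and directed cycles attain them. At the other extreme, if $A$ is diagonally similar to a symmetric matrix, that similarity provides a common certificate for all stable diagonal perturbations, and time variation costs nothing in stability.

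We have not optimized the numerical constants. We also leave open the joint dependence on $n$, $s$, and the number of drugs, and the description of the efficacy matrices for which Theorem~\ref{thm.power} has an analogue.

\begin{thebibliography}{99}

\bibitem{hernandez} E.~Hernandez-Vargas, P.~Colaneri, R.~Middleton, F.~Blanchini, Discrete-time control for switched positive systems with application to mitigating viral escape, Int. J. Robust Nonlinear Control 21 (2011).

\bibitem{colaneri} P.~Colaneri, R.~H. Middleton, Z.~Chen, D.~Caporale, F.~Blanchini, Convexity of the cost functional in an optimal control problem for a class of positive switched systems, Automatica 50 (2014).

\bibitem{ranber} A.~Rantzer, B.~Bernhardsson, Control of convex-monotone systems, in: Proc. IEEE Conference on Decision and Control, 2014.

\bibitem{source} N.~K. Dhingra, M.~Colombino, M.~R. Jovanovi\'c, A.~Rantzer, R.~S. Smith, On the optimal control problem for a class of monotone bilinear systems, arXiv:1611.09984 (2016).

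\bibitem{sonhin} N.~K. Son, D.~Hinrichsen, Robust stability of positive continuous time systems, Numer. Funct. Anal. Optim. 17 (1996).

\bibitem{colsmi} M.~Colombino, R.~S. Smith, A convex characterization of robust stability for positive and positively dominated linear systems, IEEE Trans. Automat. Control 61 (2016); arXiv:1508.04983.

\bibitem{gurvits} L.~Gurvits, R.~Shorten, O.~Mason, On the stability of switched positive linear systems, IEEE Trans. Automat. Control 52 (2007).

\bibitem{fainshil} L.~Fainshil, M.~Margaliot, P.~Chigansky, On the stability of positive linear switched systems under arbitrary switching laws, IEEE Trans. Automat. Control 54 (2009).

\bibitem{blones} V.~D. Blondel, Y.~Nesterov, Polynomial-time computation of the joint spectral radius for some sets of nonnegative matrices, SIAM J. Matrix Anal. Appl. 31 (2009).

\bibitem{kjedoy} O.~Kjellqvist, J.~C. Doyle, $\nu$-analysis: a new notion of robustness for large systems with structured uncertainties, in: Proc. IEEE Conference on Decision and Control, 2022.

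\bibitem{kjeteg} C.~Kjellson, E.~Tegling, Computing robustness to sparse diagonal uncertainty, arXiv:2609.14445 (2026).

\bibitem{berple} A.~Berman, R.~J. Plemmons, Nonnegative Matrices in the Mathematical Sciences, SIAM, 1994.

\bibitem{cohen} J.~E. Cohen, Convexity of the dominant eigenvalue of an essentially nonnegative matrix, Proc. Amer. Math. Soc. 81 (1981).

\bibitem{donvar} M.~D. Donsker, S.~R.~S. Varadhan, On a variational formula for the principal eigenvalue for operators with maximum principle, Proc. Natl. Acad. Sci. USA 72 (1975).

\bibitem{frikar} S.~Friedland, S.~Karlin, Some inequalities for the spectral radius of non-negative matrices and applications, Duke Math. J. 42 (1975).

\bibitem{diasal} P.~Diaconis, L.~Saloff-Coste, Nash inequalities for finite Markov chains, J. Theoret. Probab. 9 (1996).

\bibitem{goel} S.~Goel, R.~Montenegro, P.~Tetali, Mixing time bounds via the spectral profile, Electron. J. Probab. 11 (2006).

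\bibitem{tanlan} T.~Tanaka, C.~Langbort, The bounded real lemma for internally positive systems and H-infinity structured static state feedback, IEEE Trans. Automat. Control 56 (2011).

\bibitem{khas} R.~Z. Khas'minskii, On positive solutions of the equation $\mathfrak Au+Vu=0$, Theory Probab. Appl. 4 (1959).

\bibitem{katriel} G.~Katriel, Dispersal-induced growth in a time-periodic environment, J. Math. Biol. 85 (2022).

\end{thebibliography}

\end{document}
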